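\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\U}{\mathrm{Unif}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Norm}{\textsc{Norm}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Est}{\textsc{Estimate}}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Communication Optimal Online Linear Optimization Using Dithering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many bits must be exchanged to learn online from data held by many clients? We answer this question, up to logarithmic factors, for linear optimization over the $d$-dimensional Euclidean ball against an oblivious adversary. With $N\le T$ clients and $T$ rounds, the optimal expected regret $O(\sqrt T)$ costs $\widetilde\Theta\big(dN+(dN)^{2/3}T^{1/3}+\sqrt{(d+N)T}\big)$ bits in total, whereas methods that compress each gradient spend at least order $dT$. We also determine the cost of every larger regret. Our protocol uses subtractive dithering with a random step size, whose error remains exactly Gaussian even when the quantizer almost never transmits. The matching lower bound holds for interactive protocols with unlimited memory and shared randomness.
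\end{abstract}

\section{Introduction}
In federated online learning, a parameter server (PS) makes a sequence of decisions, and the feedback is scattered over $N$ clients. The basic instance is online linear optimization over the unit ball of $\mathbb{R}^d$. If the PS sees every gradient, the optimal regret after $T$ rounds is of order $\sqrt T$ \cite{zinkevich,abrt}. Collecting the gradients, however, takes $dNT$ real numbers.

The usual remedy is to compress each gradient. An unbiased quantizer \cite{qsgd} applied to one random client per round preserves the $O(\sqrt T)$ regret with $O(dT)$ bits. With batching, it gives regret $\varepsilon T$ with $O(d/\varepsilon^2)$ bits. To our knowledge, no better bound was known for worst-case gradients. We measure the cost without any assumption on how messages are formed.

\begin{defn}
The communication complexity $B(\varepsilon)$ is the infimum of the numbers $B$ for which some protocol has, on every sequence of gradients, expected regret at most $\varepsilon T$ and expected total communication at most $B$ bits.
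\end{defn}

In this work, we determine this quantity. For absolute constants $C_0,\varepsilon_0>0$ and all $C_0/\sqrt T\le\varepsilon\le\varepsilon_0$, we prove that $B(\varepsilon)=\widetilde\Theta(A)$, where
\begin{equation}\label{eq:A}
A\triangleq dn+\Big(\frac{dn}{\varepsilon}\Big)^{2/3}+\frac{\sqrt d+\sqrt n}{\varepsilon},\qquad n\triangleq\min\{N,\varepsilon^{-2}\}.
\end{equation}
A tilde hides powers of $\log(dNT)$. These factors affect only the number of bits, and not the regret. Table~\ref{tab:results} lists the regimes at the optimal regret. Over a long horizon, the whole network needs far less than one bit per round.

The trade-off between total communication and worst-case regret was posed as a question by Kanade, Liu and Radunovi\'c \cite{klr}, for prediction with experts. Later protocols for experts \cite{jia,wz} have cost proportional to $1/\varepsilon^2$, and the lower bound of that order in \cite{jia} restricts the memory of the clients. In the Euclidean setting, \cite{vdh} compresses each gradient to a fixed budget. The recent work \cite{ylz} obtains regret of order $\sqrt{T/\delta}$ with $\delta$-contractive compressors, together with a matching lower bound for a particular compressor. Constant $\delta$ again means order $d$ bits per message. In stochastic optimization, order $d/\varepsilon^2$ bits are necessary if each gradient is quantized separately \cite{ratq}. All of these lower bounds constrain the encoder, so they leave $B(\varepsilon)$ open.

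Our starting point is an idea of Has{\i}rc{\i}o\u{g}lu and G\"und\"uz \cite{hg} from private federated learning: if an algorithm can carry Gaussian noise, a dithered quantizer with a random step size can produce that noise and save bits in return. Related constructions appear in \cite{wilson,hl}. An online learner can carry a great deal of noise, as perturbed leader methods show \cite{kv}. The expectation of a linear reward is unaffected by zero-mean noise, so the only limit is that the decision must stay in the ball. We run the quantizer of \cite{hg} on random projections of partial sums of gradients, with as much noise as the ball permits. Its step is then often so large that the PS knows the output without asking. The remaining cost grows with the fluctuations of the partial sums. We arrange for the learner to profit from these fluctuations, and we spend the profit on coarser quantization.

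Several other ingredients have precedents. Paying for saved communication with negative regret appears in \cite{klr}. Noisy sums over dyadic intervals come from private counting and private online learning \cite{dnpr,as}. Our base point has the form of the minimax strategy of \cite{abrt}, and we perturb it inside an ellipsoid as in \cite{ahr}. The lower bound uses information arguments in the spirit of \cite{zdjw,bgmnw} and a sampling argument in the spirit of \cite{hyz}.

\section{Problem Setting}
We consider $N$ clients and a PS. Let $\Ball$ be the Euclidean unit ball of $\mathbb{R}^d$, and let $\proj$ be the projection onto it. In round $t\in[T]$, the PS chooses $w_t\in\Ball$, and then each client $i$ observes a gradient $g_t^i\in\Ball$. We work with rewards, which are negated losses. With $g_t\triangleq\frac1N\sum_i g_t^i$, the regret is
\begin{equation}
\max_{w\in\Ball}\sum_{t\in[T]}\ip{w-w_t}{g_t}=\Big\|\sum_{t\in[T]} g_t\Big\|-\sum_{t\in[T]}\ip{w_t}{g_t}.
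\end{equation}

\textbf{Communication Model:} After each round, the PS may exchange any number of bits with the clients. As in \cite{jia,wz}, the PS opens every exchange. That is, what the PS has seen determines whether another bit is sent in this round, and by whom. All parties know $d,N,T,\varepsilon$, share randomness, and have unlimited memory. Our upper bound counts the bits in both directions, including requests. Our lower bound counts only the bits sent by clients.

\textbf{Adversary Model:} The adversary is oblivious. It knows the protocol and fixes all gradients in advance, without seeing the random choices. No statistical assumption is made, across either rounds or clients.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We take $C_0$ sufficiently large and $\varepsilon_0$ sufficiently small. For a random vector $Y$, we write $\|Y\|_{L_p}=(\E\|Y\|^p)^{1/p}$.

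\section{Proposed Method}
Our solution uses the following fact, which is the basis of \cite{hg}.

\begin{lemma}\label{lem:dither}
Let $V$ have the gamma distribution with shape $3/2$ and rate $1/2$, and let $\Delta=2\sigma\sqrt V$. Given $V$, let $U\sim\U(-\Delta/2,\Delta/2)$. Define $Q_\sigma(z)=\Delta\lceil (z+U)/\Delta\rfloor-U$, where $\lceil\cdot\rfloor$ rounds to the nearest integer. Then $Q_\sigma(z)-z\sim\Nor(0,\sigma^2)$ for every fixed $z$.
\end{lemma}

We also need a standard consequence of symmetrization and the Khintchine--Kahane inequality \cite{lt}.

\begin{lemma}\label{lem:moment}
If $Y_1,\dots,Y_r$ are i.i.d.\ vectors in a Euclidean space and $p\ge2$, then $\|\frac1r\sum_kY_k-\E Y_1\|_{L_p}\le C\sqrt{p/r}\,\|Y_1\|_{L_p}$.
\end{lemma}

We first describe the subroutines. In each of them, client $i$ holds a vector $v^i$ with $\|v^i\|\le a$, the bound $a$ is public, and $v\triangleq\frac1N\sum_iv^i$. Each call uses fresh shared randomness. Fix $\iota=(dNT)^{-C}$ with a large exponent. We will name several \emph{failures}, each of probability at most $\iota$, and account for them in the proof.

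\textbf{Sending a projection.} For a shared $\xi\sim\Nor(0,\mathbf I_d)$, client $i$ conveys $Q_\sigma(\ip{\xi}{v^i})$ as follows. Let $b=Ca\sqrt{\log(1/\iota)}$. The events $|\ip{\xi}{v^i}|>b$ and $V<\iota$ are failures. In the first case the client clips its input, and in the second nothing is sent. Both sides know where $Q_\sigma$ jumps, and the expected number of jumps in $[-b,b]$ is
\[
2b\,\E[1/\Delta]=(b/\sigma)\,\E[V^{-1/2}]=\sqrt{2/\pi}\;b/\sigma .
\]
If there is no jump, the PS already knows the output and does not contact the client. Otherwise, it asks for the index of the cell. Since $a/\sigma$ will always be polynomial in $dNT$, the expected cost is
\begin{equation}\label{eq:scalar}
\tO(\min\{1,a/\sigma\})\text{ bits.}
\end{equation}

\textbf{Probes.} Given a noise level $\nu'$ and a bound $x>0$, set $r=\lceil dx^2/\nu'^2\rceil$ and $\sigma=\nu'\sqrt{r/d}$, so that $\sigma\ge x$. The PS draws $\xi_1,\dots,\xi_r\sim\Nor(0,\mathbf I_d)$ and returns $\tilde v=\frac1r\sum_kz_k\xi_k$. The numbers $z_k$ are obtained in one of two ways, with independent quantizers.
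\begin{itemize}
\item \emph{Sampled probes} use $x=a$ and $z_k=Q_\sigma(\ip{\xi_k}{v^{i_k}})$, for independent uniformly random clients $i_k$. By \eqref{eq:scalar}, they cost $\tO(ra/\sigma)=\tO(da^2/\nu'^2+\sqrt d\,a/\nu')$ bits.
\item \emph{Pooled probes} use any $x\ge\|v\|$ and $z_k=\frac1N\sum_iQ_{\sigma\sqrt N}(\ip{\xi_k}{v^i})$. This is the aggregation rule of \cite{hg}, and it gives $z_k=\ip{\xi_k}{v}+\Nor(0,\sigma^2)$. They cost $\tO(N(1+dx^2/\nu'^2))$ bits.
\end{itemize}
By Lemma~\ref{lem:dither}, the error in $z_k$ is a centered Gaussian independent of $\xi_k$ and $i_k$. Hence $\E[z_k\xi_k]=v$. Moreover, $z_k$ is a centered Gaussian of variance at most $2\sigma^2$, conditionally on $i_k$ in the sampled case. The Cauchy--Schwarz inequality gives $\|z_k\xi_k\|_{L_p}\le Cp\sigma\sqrt d$, so Lemma~\ref{lem:moment} yields
\begin{equation}\label{eq:probe}
\E\tilde v=v,\qquad \|\tilde v-v\|_{L_p}\le Cp^{3/2}\nu'\qquad(p\ge2).
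\end{equation}

\textbf{Measuring norms.} The routine $\Norm$ returns a number $\hat x\in(0,a]$ of $\tO(1)$ bits such that $\|v\|\le\hat x\le2\|v\|+\iota$. Each client sends $O(\log(1/\iota))$ shared Gaussian projections of its vector, rounded to inverse polynomial precision, and the PS rescales the norm of their average. This is the usual Johnson--Lindenstrauss estimate, and it costs $\tO(N)$ bits.

The routine $\Test(u)$ answers \emph{yes} if $\|v\|\ge u$ and \emph{no} if $\|v\|\le u/8$. In between, either answer is allowed. If $u>a$, it answers no without communication. Otherwise, it samples $\lceil C\log(1/\iota)a^2/u^2\rceil$ clients, or takes all of them if this number exceeds $N$. By Lemma~\ref{lem:moment} and Markov's inequality, their average is within $u/8$ of $v$, except with probability $\iota/2$. The routine applies $\Norm$ to these clients and answers yes if $\hat x\ge3u/4$. Its cost is
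\begin{equation}\label{eq:test}
\tO(\min\{N,a^2/u^2\})\le\tO(a\sqrt N/u).
\end{equation}
A violation of the guarantee of either routine is a failure. So is a random threshold $u<8\iota$, in which case nothing is sent.

\textbf{The learner.} Let
\[
L=\lfloor\log_2T\rfloor+1,\qquad \nu=c_0L^{-5/2},\qquad \zeta=(\nu/128)^2,
\]
where $c_0$ is a small absolute constant. Time is divided into epochs. At the start of an epoch, all parties know the sum $X$ of the earlier $g_t$ and a scale $m>0$. They set
\begin{equation}\label{eq:anchor}
W=\sqrt{m^2+\|X\|^2},\qquad w_\circ=X/W,\qquad \mu=m/W,\qquad S=(\mathbf I_d-w_\circ w_\circ^\top)^{1/2}.
\end{equation}
Note that $\|w_\circ\|^2=1-\mu^2$, $Sw_\circ=\mu w_\circ$ and $\|S\|\le1$.

Number the rounds of the epoch $1,2,\dots$. A dyadic interval of level $\ell$ is a set $I=\{(j-1)2^\ell+1,\dots,j2^\ell\}$. For such an interval, client $i$ holds $v_I^i=\frac1m\sum_{t\in I}Sg_t^i$, and $v_I$ denotes the average over the clients. We will show that $m\ge\varepsilon T/4$, so the subroutines can use the bound $a_I=4|I|/(\varepsilon T)$. Let $\mathcal D(t)$ be the partition of $\{1,\dots,t-1\}$ given by the binary expansion of $t-1$. It consists of the dyadic intervals that are left children and whose sibling contains $t$.

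When an epoch ends, we truncate all dyadic intervals to it and define
\[
F_\ell=\sum_{I\text{ of level }\ell}\|v_I\|^2,\qquad F=\sum_{\ell=0}^LF_\ell .
\]
Thus $F$ is the squared norm of the concatenation of all the $v_I$, and each client holds its own share of this concatenation. Algorithm~\ref{alg:main} gives the protocol for $N\le\varepsilon^{-2}$.

\begin{algorithm}[t]
\caption{Proposed Algorithm}\label{alg:main}
\begin{small}
\textbf{Subroutine $\Est$, for an average $v$ with $\|v\|\le\nu$ and local bound $a$:}
\begin{algorithmic}
\STATE If $a\le A\varepsilon/d$, return the output of sampled probes with noise level $\nu$
\STATE Set $\phi=\min\{1,A\varepsilon a/N\}$ and draw $U_1\sim\U(0,1)$
\STATE If $U_1>\phi$, run $\Test(U_1\nu/4)$, and return $0$ if it answers no
\STATE Obtain $\hat x$ from $\Norm$ and set $\rho=\min\{1,\max\{\phi,\hat x/\nu\}\}$
\STATE If $U_1>\rho$, return $0$
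\STATE Run pooled probes with bound $\hat x$ and noise level $\rho\nu$, and return $\tilde v/\rho$
\end{algorithmic}
\medskip
\textbf{Protocol in the PS:}
\begin{algorithmic}
\STATE Start the first epoch with $X=0$ and $m=\varepsilon T/2$
\FOR{each round $t=1,2,\dots$ of the current epoch}
\STATE Set $y_t=\sum_{I\in\mathcal D(t)}4\big(2-\mathrm{level}(I)/L\big)\hat v_I$ and play $w_t=w_\circ+\frac\mu3S\,\proj(y_t)$
\FOR{each dyadic interval $I$ that ends at $t$}
\STATE Draw $U_2\sim\U(0,1)$ and run $\Test(\nu\sqrt{U_2})$ on $v_I$ \hfill(stopping test)
\STATE If it answers yes, end the epoch at once; otherwise, obtain $\hat v_I$ by running $\Est$ on $v_I$
\ENDFOR
\ENDFOR
\STATE \textbf{When an epoch ends after $\tau$ rounds:}
\STATE Run $\Test(\nu/16)$ on the concatenation of all the $v_I$ \hfill(final test)
\STATE If it answers yes, call the epoch \emph{successful} and set $m^2\leftarrow(1+\zeta/L)m^2$
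\STATE In either case, set $m^2\leftarrow m^2-5\tau$
\STATE Collect the clients' sums, update $X$, send $X$ and the answer to all clients, and start a new epoch
\end{algorithmic}
\end{small}
\end{algorithm}

The decisions are always feasible, since for $y\in\Ball$,
\[
\big\|w_\circ+\tfrac\mu3Sy\big\|^2\le(1-\mu^2)+\tfrac23\mu^2+\tfrac19\mu^2\le1 .
\]
With equal weights, $y_t$ would be a noisy multiple of the running sum of gradients. Our weights favor short intervals slightly, which is how the learner profits from fluctuations. The resulting guarantee is as follows.

\begin{theorem}\label{thm:upper}
For $C_0/\sqrt T\le\varepsilon\le\varepsilon_0$, there is a protocol whose expected regret is at most $\varepsilon T$ and whose expected communication is $\tO(A)$ bits, on every sequence of gradients.
\end{theorem}

\begin{proof}
We begin with two reductions. First, each client rounds each coordinate toward zero to a multiple of $1/(dT)$. This changes the regret by at most $2$, and it lets sums be sent exactly with $\tO(d)$ bits.

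Second, we analyze an ideal run in which every failure is repaired for free. In that case the PS receives the true value of $Q_\sigma$, a valid $\hat x$, or the true result of comparing $\|v\|$ with $u$. Any run, real or ideal, makes at most a fixed polynomial in $dNT$ of calls, and each call sends $O(N\log^2(1/\iota))$ bits. The two runs agree until the first failure. If the exponent in $\iota$ is large enough, their expected regrets and costs therefore differ by at most $1$. In the ideal run, \eqref{eq:probe} and the guarantees of $\Norm$ and $\Test$ hold without exception.

Suppose that $N>\varepsilon^{-2}$, so that $A\ge d/\varepsilon^2$. Split time into $K=\lceil C/\varepsilon^2\rceil\le T$ batches of length at most $a=2T/K$. Estimate the gradient sum of each batch by sampled probes with noise level $a$, using $\tO(d)$ bits. By \eqref{eq:probe}, the estimates are unbiased with second moment $O(a^2)$. Projected gradient ascent \cite{zinkevich} over the batches then has expected regret $O(a\sqrt K)\le\varepsilon T/2$. From now on, $n=N\le\varepsilon^{-2}$, and we use Algorithm~\ref{alg:main}. We need two lemmas.

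\begin{lemma}\label{lem:est}
If $\|v\|\le\nu$, the output $\hat v$ of $\Est$ satisfies $\E\hat v=v$ and $\|\hat v\|_{L_p}\le Cp^{3/2}\nu$ for $p\ge2$. Its expected cost is $\tO\big(A(\varepsilon a+\|v\|^2)\big)$.
\end{lemma}

\begin{proof}
Recall that $1/\nu=\tO(1)$. If $a\le A\varepsilon/d$, the first two claims follow from \eqref{eq:probe}. The cost is $\tO(da^2+\sqrt d\,a)=\tO(A\varepsilon a)$, because $\sqrt d\le A\varepsilon$.

Let $a>A\varepsilon/d$. Regard $\hat x$, and hence $\rho$, as drawn in advance, independently of $U_1$. If $\phi<U_1\le\rho$, then $U_1\nu\le\hat x\le2\|v\|+\iota$. Since $\iota\le\phi\nu/2$, this gives $\|v\|\ge U_1\nu/4$, and the test answers yes. So the probes are run exactly when $U_1\le\rho$, which has probability $\rho$ given $\hat x$. Thus $\E\hat v=v$. We also have $\|v\|/\rho\le\nu$, since either $\rho=1$ or $\rho\ge\hat x/\nu$. Together with \eqref{eq:probe} for $\nu'=\rho\nu$, this gives the moment bound.

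By \eqref{eq:test}, the test has expected cost $\tO(\int_0^1\min\{N,a^2/u^2\}\,du)=\tO(a\sqrt N)$. The routine $\Norm$ is run with probability at most $\phi+32\|v\|/\nu$. Given $\hat x$, the probes have expected cost $\tO(N\rho+Nd\hat x^2/\rho)$, where $\phi\le\rho\le\phi+\hat x/\nu$. We use $\|v\|\le\phi+\|v\|^2/\phi$ and absorb the terms containing $\iota$ into $N\phi$. The total is then
\[
\tO\big(a\sqrt N+N\phi+Nd\|v\|^2/\phi\big).
\]
Each of the first two terms is at most $A\varepsilon a$. For the third, $a>A\varepsilon/d$ and $A^3\ge(dN/\varepsilon)^2$ give
\[
\frac{Nd}{\phi}=\max\Big\{Nd,\frac{N^2d}{A\varepsilon a}\Big\}\le\max\Big\{Nd,\frac{N^2d^2}{A^2\varepsilon^2}\Big\}\le A.\qedhere
\]
\end{proof}

An interval is passed to $\Est$ only after its stopping test answers no. It then satisfies $\|v_I\|<\nu$, as Lemma~\ref{lem:est} requires. Let $\bar y_t$ be defined like $y_t$, with $v_I$ in place of $\hat v_I$. Then $\|\bar y_t\|\le8L\nu\le1$. The \emph{mean reward} of an epoch of length $\tau$ is
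\[
G=\sum_{t\le\tau}\ip{w_\circ+\tfrac\mu3S\bar y_t}{g_t},
\]
and $G\le\tau$ by feasibility.

\begin{lemma}\label{lem:epoch}
Consider an epoch of length $\tau$ that starts with $m^2\ge8T$, and let $Z$ be the sum of its gradients $g_t$. Then
\[
W+G\ \ge\ \sqrt{\|X+Z\|^2+m^2(1+F/L)-5\tau}.
\]
\end{lemma}

\begin{proof}
Let $h_t=Sg_t/m$, $D=\sum_th_t=SZ/m$ and $\gamma=\sum_t\ip{\bar y_t}{h_t}$. Since $D=h_\tau+\sum_{I\in\mathcal D(\tau)}v_I$, we have $\|D\|\le1/m+L\nu\le1/4$.

The sum of $\ip{v_I}{v_{I'}}$ over the sibling pairs $\{I,I'\}$ of level $\ell$ equals $(F_{\ell+1}-F_\ell)/2$. Moreover, $F_L=\|D\|^2$ and $F_0\le\tau/m^2$. Summation by parts gives
\begin{equation}\label{eq:gamma}
\frac\gamma2=\sum_{\ell=0}^{L-1}\Big(2-\frac\ell L\Big)(F_{\ell+1}-F_\ell)
=F_L+\frac1L\sum_{\ell=1}^LF_\ell-2F_0\ \ge\ \|D\|^2+\frac FL-\frac{3\tau}{m^2}.
\end{equation}

Write $G=e+\Gamma$, where $e=\ip{w_\circ}{Z}$ and $\Gamma=m^2\gamma/(3W)$. From $Sw_\circ=\mu w_\circ$ we get $|e|=|\ip{w_\circ}{SZ}|/\mu\le W\|D\|\le W/4$. By \eqref{eq:gamma}, $\Gamma\ge-2\tau/W\ge-W/4$. Hence $W+G>0$. Since $We=\ip XZ$,
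\[
(W+e)^2-\|X+Z\|^2=m^2+e^2-\|Z\|^2=m^2(1-\|D\|^2).
\]
Let $\kappa=2(W+e)/(3W)$, which lies in $[1/2,5/6]$. Dropping the term $\Gamma^2$ and using \eqref{eq:gamma},
\[
(W+G)^2-\|X+Z\|^2\ge m^2\big(1-\|D\|^2+\kappa\gamma\big)\ge m^2(1+F/L)-5\tau.\qedhere
\]
\end{proof}

\emph{Regret.} The updates subtract at most $5T$ from $m^2$ in total. Thus $m^2\ge(\varepsilon T/2)^2-5T\ge(\varepsilon T/4)^2\ge8T$ at all times. A successful epoch has $F>\zeta$. So, for every epoch, Lemma~\ref{lem:epoch} shows that the next value of $W$ is at most $W+G$. For the last epoch, it shows that $W+G\ge\|\sum_{t\in[T]}g_t\|$. The first value of $W$ is $\varepsilon T/2$. By telescoping,
\begin{equation}\label{eq:tele}
\Big\|\sum_{t\in[T]}g_t\Big\|\le\frac{\varepsilon T}2+\sum_{\text{epochs}}G,\qquad\text{and}\qquad m\le W\le2T\ \text{ at all times.}
\end{equation}

Now condition on the randomness of all stopping tests and final tests. This fixes the epochs and their parameters, because the outputs of $\Est$ affect neither. By Lemma~\ref{lem:est}, $\E y_t=\bar y_t$. Taking $p=L$ and $c_0$ small, we also get $\|y_t\|_{L_p}\le8L\cdot CL^{3/2}\nu\le1/2$. Therefore
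\[
\E\|\proj(y_t)-y_t\|\le\E\|y_t\|^L\le2^{-L}<1/T.
\]
The expected reward is thus at least $\sum G-1$. By \eqref{eq:tele}, the expected regret is at most $\varepsilon T/2+O(1)\le\varepsilon T$.

\emph{Number of epochs.} Let $P$ be $m^2$ minus five times the number of remaining rounds, evaluated between epochs. It starts above $1$, never decreases, and stays below $4T^2$. A successful epoch multiplies it by at least $1+\zeta/L$. Hence there are $O(L^2/\zeta)=\tO(1)$ successful epochs.

Condition on the start of an epoch. The vectors $v_I$ that would arise if it continued to the horizon are then fixed. Let $t^*$ be the last round at which the completed intervals satisfy $\sum\|v_I\|^2<(\nu/16)^2$, with $t^*=0$ if there is none. The stopping test of $I$ answers yes only if $\nu\sqrt{U_2}<8\|v_I\|$, which has probability at most $64\|v_I\|^2/\nu^2$. So a stopping test ends the epoch by round $t^*$ with probability at most $1/4$. If one ends it later, then $F\ge(\nu/16)^2$ and the epoch is successful. Each epoch is therefore successful or last with conditional probability at least $3/4$. It follows that the expected number of epochs is $\tO(1)$.

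\emph{Communication.} Ending an epoch costs $\tO(dN)\le\tO(A)$ bits. By \eqref{eq:test} and $\E[U_2^{-1/2}]=2$, the stopping test of $I$ has expected cost $\tO(a_I\sqrt N)\le\tO(A\varepsilon a_I)$. By Lemma~\ref{lem:est}, it remains to bound $\sum\varepsilon a_I$ over the tested intervals and $\E\sum\|v_I\|^2$ over the estimated ones.

The tested intervals of one level are disjoint, even across epochs, so $\sum\varepsilon a_I\le4L$. The stopping test of $I$ answers yes with conditional probability at least $\min\{1,\|v_I\|^2/\nu^2\}$, and at most one stopping test per epoch does so. Hence the sum of these minima over the tested intervals of an epoch has expectation at most $1$. The estimated intervals have $\|v_I\|<\nu$, so they satisfy $\E\sum\|v_I\|^2\le\nu^2$ in each epoch. The expected total cost is $\tO(A)$.
\end{proof}

\begin{table}[th]
\centering
\caption{Total bits for expected regret $O(\sqrt T)$ when $N\le T$, ignoring constant and logarithmic factors}
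\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
Scheme & Horizon & Bits\\
\midrule
Every client quantizes every gradient & any & $dNT$\\
One random client per round & any & $dT$\\
\midrule
Proposed scheme, and lower bound & $T\le dN$ & $dN$\\
 & $dN\le T\le(dN)^4/(d+N)^3$ & $(dN)^{2/3}T^{1/3}$\\
 & $T\ge(dN)^4/(d+N)^3$ & $\sqrt{(d+N)T}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bound}
In this section, we show that every term of \eqref{eq:A} is necessary. We use the following bound on how well a short conversation can predict a sum.

\begin{lemma}\label{lem:info}
Suppose that several players hold independent inputs, and that the input of player $j$ determines a vector $Y_j\sim\Nor(0,\kappa_j\mathbf I_d)$ with $0<\kappa_j\le\kappa$. They run a deterministic protocol in which the bits sent so far determine whether it halts and who speaks next. Let its transcript $\Pi$ have expected length $s$. Then, for any $w\in\Ball$ and any event $\mathcal E$ that are determined by $\Pi$,
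\[
\E\Big[\mathbf 1_{\mathcal E}\Big\langle w,\sum_jY_j\Big\rangle\Big]\le\sqrt{2\kappa s\Pr[\mathcal E]}.
\]
\end{lemma}

\begin{proof}
Let $M_j=\E[Y_j\mid\Pi]$. The inputs that produce a given transcript form a product set, so they remain independent given $\Pi$. Thus $\E\ip{M_j}{M_k}=\E\ip{Y_j}{Y_k}=0$ for $j\ne k$. A distribution with mean $M$ has relative entropy at least $\|M\|^2/(2\kappa_j)$ with respect to $\Nor(0,\kappa_j\mathbf I_d)$. Hence $\E\|M_j\|^2\le2\kappa I(Y_j;\Pi)$, in nats. The $Y_j$ are independent and the transcripts are prefix-free, so $\sum_jI(Y_j;\Pi)\le H(\Pi)\le s$. It follows that $\E\|\sum_jM_j\|^2\le2\kappa s$. The claim follows by conditioning on $\Pi$ and applying the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:lower}
For $C_0/\sqrt T\le\varepsilon\le\varepsilon_0$, we have $B(\varepsilon)\ge cA/\log^4(1/\varepsilon)$.
\end{theorem}

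\begin{proof}
Fix a protocol with expected regret at most $\varepsilon T$ and expected cost at most $B$ on every input. The same bounds hold for random inputs. The first three cases below share one construction.

Take $K$ blocks of $\lfloor T/K\rfloor$ rounds, and set the gradients of any remaining rounds to zero. Independently for each block, draw jointly Gaussian centered vectors $v^1,\dots,v^N$, each with covariance at most $3\mathbf I_d$. Their average will be $v\sim\Nor(0,\theta^2\mathbf I_d)$ for some $\theta\le1$. Throughout the block, client $i$ observes $\proj(\beta v^i/\sqrt d)$, where $\beta=c/\sqrt{\log(1/\varepsilon)}$. By Gaussian concentration, for small $c$ the projection moves each vector by at most $\varepsilon$ in expectation. So the expected regret with respect to the unprojected vectors is at most $3\varepsilon T$.

Let $v_k$ be the average vector of block $k$, and let $\bar w_k\in\Ball$ be the average decision in that block. We have $\E\|\sum_kv_k\|\ge\theta\sqrt{Kd}/2$ and $\lfloor T/K\rfloor\ge T/(2K)$. The regret bound therefore gives
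\[
\sum_k\E\ip{\bar w_k}{v_k}\ge\theta\sqrt{Kd}/2-6\varepsilon K\sqrt d/\beta .
\]
Put $\eta=24\varepsilon/\beta$, so that $\varepsilon\le\eta\le1/4$. If $1\le K\le\theta^2/\eta^2$, then $K\le T$ and
\begin{equation}\label{eq:need}
\sum_{k\in[K]}\E\ip{\bar w_k}{v_k}\ge\theta\sqrt{Kd}/4 .
\end{equation}

To bound the $k$-th term, we condition on the randomness of the protocol and on the inputs of earlier blocks. The bits sent by the clients during block $k$ then form a deterministic protocol as in Lemma~\ref{lem:info}. They determine $\bar w_k$ and all messages of the PS. The bounds below are concave in the expected length, so they survive averaging over the conditioning. We write $s_k$ for the expected number of these bits, and note that $\sum_ks_k\le B$.

\emph{The term $\sqrt d/\varepsilon$.} Give all clients the same standard Gaussian vector, so that $\theta=1$, and let $K=\lfloor\eta^{-2}\rfloor$. Treat the clients as one player. After the conditioning, the expected length $s$ is either $0$ or at least $1$. Hence Lemma~\ref{lem:info} gives the bound $\sqrt{2s}\le\sqrt2\,s$. By \eqref{eq:need}, $B\ge c\sqrt d/\eta$.

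\emph{The term $dn$.} Let $q=\min\{N,\lfloor1/(4\eta^2)\rfloor\}$ and $K=1$. Form $q$ groups of $\lfloor N/q\rfloor$ clients. Give each group its own independent standard Gaussian vector, and give zero to the remaining clients. Then $v$ is $\lambda/q$ times the sum of these vectors, for some $\lambda\in[1/2,1]$, and $\theta=\lambda/\sqrt q\ge\eta$. With the groups as players, Lemma~\ref{lem:info} and \eqref{eq:need} give $\sqrt{2B}/q\ge\sqrt{d/q}/4$. Hence $B\ge dq/32\ge c\,dn/\log(1/\varepsilon)$.

\emph{The term $(dn/\varepsilon)^{2/3}$.} If $dN>\eta^{-2}$, then $dn\ge\eta^{-2}$ and $(dn/\eta)^{2/3}\le dn$. If $N=1$, then $(d/\varepsilon)^{2/3}\le d+\sqrt d/\varepsilon$. Both situations are covered by the previous cases. So assume $N\ge2$ and $\alpha\triangleq(\eta^2dN)^{1/6}\le1$.

In each block, place the clients on the cycle $\mathbb Z_N$ in a fresh uniformly random order, which is not revealed. The client at position $j$ receives
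\[
v^{(j)}=u_j-u_{j+1}+\alpha z_j,
\]
where all $u_j$ and $z_j$ are independent standard Gaussian vectors. The masks $u_j$ cancel in the average, so $v=\frac\alpha N\sum_jz_j$ and $\theta=\alpha/\sqrt N$. Since $\theta^2/\eta^2=d/\alpha^4\ge1$, we can take $K=\lfloor d/\alpha^4\rfloor$.

Consider block $k$. Let $M=\lfloor N/2\rfloor$, and let $\mathcal E$ be the event that the clients send more than $M$ bits in it. Then $\Pr[\mathcal E]\le2s_k/N$. Condition on the order and the masks, and apply Lemma~\ref{lem:info} with $Y_j=z_j$. Averaging with the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:long}
\E\Big[\mathbf 1_{\mathcal E}\Big\langle\bar w_k,\sum_jz_j\Big\rangle\Big]\le\sqrt{2s_k\Pr[\mathcal E]}\le\frac{2s_k}{\sqrt N}.
\end{equation}

For the complementary event, truncate the protocol after $M$ bits. The truncated transcript involves at most $M$ clients, and it determines $\mathbf 1_{\mathcal E^c}\bar w_k$. Given all $u_j,z_j$ and the positions of the clients heard so far, the next new speaker is determined, and its position is uniform among the unused ones. We may therefore generate the same joint distribution differently: draw a uniform ordering $\pi$ of the positions, independently of all $u_j,z_j$, and give position $\pi(r)$ to the $r$-th new speaker.

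Condition on $\pi$. The positions $\pi(1),\dots,\pi(M)$ split into maximal arcs of the cycle. Different arcs involve disjoint sets of the $u_j$ and $z_j$, so we may treat the arcs as independent players. For an arc $J$ of length $r$, let
\[
Y_J=\E\Big[\sum_{j\in J}z_j\ \Big|\ (v^{(j)})_{j\in J}\Big].
\]
In each coordinate, the inputs on $J$ have covariance $R+\alpha^2\mathbf I_r$, where $R$ is tridiagonal with $2$ on the diagonal and $-1$ next to it. The vector $R^{-1}\mathbf 1$ has entries $j(r+1-j)/2$. Hence $Y_J\sim\Nor(0,\kappa_J\mathbf I_d)$ with
\[
\kappa_J=\alpha^2\,\mathbf 1^\top(R+\alpha^2\mathbf I_r)^{-1}\mathbf 1\le\alpha^2\,\frac{r(r+1)(r+2)}{12}\le\alpha^2r^3 .
\]
The conditional expectation of $\sum_{j\in\mathbb Z_N}z_j$, given the inputs on all arcs, is $\sum_JY_J$. The length $r_{\max}$ of the longest arc satisfies $\Pr[r_{\max}\ge r]\le N2^{-r}$, so $\E r_{\max}^3\le C\log^3N$. Applying Lemma~\ref{lem:info}, and then the Cauchy--Schwarz inequality over $\pi$, we obtain
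\begin{equation}\label{eq:short}
\E\Big[\mathbf 1_{\mathcal E^c}\Big\langle\bar w_k,\sum_jz_j\Big\rangle\Big]\le C\alpha\sqrt{s_k\log^3N}.
\end{equation}

We sum \eqref{eq:long} and \eqref{eq:short} over the blocks and compare with \eqref{eq:need}. This gives
\[
\frac{2B}{\sqrt N}+C\alpha\sqrt{KB\log^3N}\ \ge\ \frac{\sqrt{NKd}}4 .
\]
Either $B\ge cN\sqrt{Kd}\ge c\,dN/\alpha^2$, or $B\ge c\,dN/(\alpha^2\log^3N)$. This case follows, since $dN/\alpha^2=(dN/\eta)^{2/3}$ and $N\le\varepsilon^{-2}$.

\emph{The term $\sqrt n/\varepsilon$.} By the first two cases, we may assume $64\le N\le c/\varepsilon^2$ for a small $c$. Let $N'=2\lfloor N/2\rfloor$ and $r=\lfloor\sqrt{N'}/8\rfloor$. Use blocks of length $b=\lceil2\varepsilon TN/r\rceil$. There are at least $c/(\varepsilon\sqrt N)$ complete blocks. In each of them, $N'$ fixed clients receive a gradient $\pm e_1$ that is constant over the block, and all other gradients are zero. Under the \emph{null} distribution, the signs are uniform subject to summing to $0$, independently across blocks.

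Fix a block $k$, and assume without loss of generality that $\E\ip{\bar w_k}{e_1}\le0$ under the null. The \emph{alternative} differs only in that the signs of block $k$ sum to $2r$. Its total gradient is $(2rb/N)e_1$, which has norm at least $4\varepsilon T$. The regret bound thus forces $\E\ip{\bar w_k}{e_1}\ge3/4$ under the alternative.

Reveal the signs of the first $q=\lfloor N'/4\rfloor$ of the $N'$ clients to speak in block $k$, padding with other clients if necessary. Under both distributions, this is sampling without replacement. Under the null, each conditional probability of a plus sign lies in $[1/3,2/3]$. Under the alternative, it is larger by at most $4r/(3N')$. Bounding each step by its $\chi^2$ divergence, the relative entropy between the two sequences is at most $8qr^2/N'^2\le1/32$. By Pinsker's inequality, they can be coupled to agree with probability at least $7/8$.

Use the same protocol randomness and the same earlier blocks in both runs. If the sequences agree and at most $q$ of these clients speak under the null, then $\bar w_k$ is the same in both. Hence
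\[
3/4\le2\big(1/8+\Pr\nolimits_{\rm null}[\text{more than $q$ clients speak in block $k$}]\big),
\]
and this probability is at least $1/4$. So every block costs at least $N'/16$ bits in expectation under the null. Summing over the blocks gives $B\ge c\sqrt N/\varepsilon$.
\end{proof}

\section{Conclusion}
We have determined the number of bits needed for online linear optimization over the Euclidean ball, up to logarithmic factors, jointly in the dimension, the number of clients and the regret. Letting a dithered quantizer supply the learner's perturbation reduces the long-run cost of the optimal regret from order $dT$ to roughly $\sqrt{(d+N)T}$. The results concern expected regret against an oblivious adversary, and the lower bound assumes that the PS opens each exchange. The protocol also relies on linearity, since zero-mean noise is no longer free when losses are curved. The lower bound carries over to convex losses, but the tight rate there remains open, as do the exact logarithmic factors.

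\begin{thebibliography}{99}
\small
\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\bibitem{abrt} J.~Abernethy, P.~Bartlett, A.~Rakhlin, and A.~Tewari, ``Optimal strategies and minimax lower bounds for online convex games,'' in \emph{COLT}, 2008.
\bibitem{qsgd} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovi\'c, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{NeurIPS}, 2017.
\bibitem{klr} V.~Kanade, Z.~Liu, and B.~Radunovi\'c, ``Distributed non-stochastic experts,'' in \emph{NeurIPS}, 2012.
\bibitem{jia} Z.~Jia, Q.~Pang, T.~Tran, D.~Woodruff, Z.~Zhang, and W.~Zheng, ``Communication bounds for the distributed experts problem,'' in \emph{NeurIPS}, 2024.
\bibitem{wz} D.~Woodruff and S.~Zhou, ``Better bounds for the distributed experts problem,'' arXiv:2603.09168, 2026.
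\bibitem{vdh} D.~van der Hoeven, H.~Hadiji, and T.~van Erven, ``Distributed online learning for joint regret with communication constraints,'' in \emph{ALT}, 2022.
\bibitem{ylz} S.~Yang, D.-Y.~Li, and L.~Zhang, ``Distributed online convex optimization with compressed communication: Optimal regret and applications,'' arXiv:2604.09276, 2026.
\bibitem{ratq} P.~Mayekar and H.~Tyagi, ``RATQ: A universal fixed-length quantizer for stochastic optimization,'' in \emph{AISTATS}, 2020.
\bibitem{hg} B.~Has{\i}rc{\i}o\u{g}lu and D.~G\"und\"uz, ``Communication efficient private federated learning using dithering,'' arXiv preprint, 2023.
\bibitem{wilson} D.~B.~Wilson, ``Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP),'' in \emph{Monte Carlo Methods}, Fields Institute Communications, 2000.
\bibitem{hl} M.~Hegazy and C.~T.~Li, ``Randomized quantization with exact error distribution,'' in \emph{IEEE Information Theory Workshop}, 2022.
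\bibitem{kv} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{Journal of Computer and System Sciences}, 2005.
\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum, ``Differential privacy under continual observation,'' in \emph{STOC}, 2010.
\bibitem{as} N.~Agarwal and K.~Singh, ``The price of differential privacy for online learning,'' in \emph{ICML}, 2017.
\bibitem{ahr} J.~Abernethy, E.~Hazan, and A.~Rakhlin, ``Competing in the dark: An efficient algorithm for bandit linear optimization,'' in \emph{COLT}, 2008.
\bibitem{zdjw} Y.~Zhang, J.~Duchi, M.~Jordan, and M.~Wainwright, ``Information-theoretic lower bounds for distributed statistical estimation with communication constraints,'' in \emph{NeurIPS}, 2013.
\bibitem{bgmnw} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, and D.~Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{STOC}, 2016.
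\bibitem{hyz} Z.~Huang, K.~Yi, and Q.~Zhang, ``Randomized algorithms for tracking distributed count, frequencies, and ranks,'' in \emph{PODS}, 2012.
\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\end{thebibliography}

\end{document}
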